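# Learning Horizon of Exact Gradients in Noise-Driven Quadratic Integrate-and-Fire Neurons, and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spikes of quadratic integrate-and-fire neurons appear only at the trial end, which permits exact gradient descent on spike times. Here we determine what the exact gradient computes when it is averaged over a batch of $B$ long trials. We consider one neuron with stationary ergodic input and a sufficiently dense Poisson background with Gaussian amplitudes. The loss depends smoothly on time-weighted firing rates. Such a neuron is never chaotic: it forgets perturbations at a rate $\Lambda>0$. We prove that for long trials the batch gradient behaves as if only the firing before the time $H=\ln B/\Lambda$ depended on the weight. It can therefore have the wrong sign. If the background and its law are known, the horizon can be removed: splicing forward and backward solutions gives an unbiased gradient that converges on a single trial. For oscillating neurons with instantaneous synapses and Poisson inputs, we obtain the same horizon for individual spike times.

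---

***Introduction.***—Spiking neural networks serve as models of the brain and as the basis of neuromorphic computing. Training them by gradient descent is difficult, because in common neuron models a small change of a weight can create a spike in the middle of a trial.

Klos and Memmesheimer showed that the quadratic integrate-and-fire neuron (QIF) is free of this problem [1]. Its spike times vary smoothly, and new spikes enter through the trial end. QIF networks have since outperformed leaky integrate-and-fire networks in a controlled comparison [2]. Both studies also report steep, though continuous, changes of spike times. Reference [1] measures the gradients of a QIF under Poisson input numerically, and it keeps learning trials short with reference to chaos.

Two general obstacles to gradient estimation are known. First, chaos makes gradients explode, so that averages need exponentially many samples [3,4]. Second, near-discontinuities can make an unbiased gradient look biased in a finite sample [5]. Neither says what a finite batch of exact QIF gradients actually estimates. The question is pressing because a spike added early must displace all later spikes.

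Here we answer it for a noise-driven neuron in the limit of long trials. A batch of size $B$ sees the response of the firing rate up to the time $\ln B/\Lambda$ and none of it afterwards. No chaos is involved: the faster the neuron forgets, the shorter this horizon is. We then construct an unbiased gradient without a horizon.

***Neuron model.***—The voltage obeys

$$\dot V=V(V-1)+I(t),\qquad I=X+f+w\,h, \tag{1}$$

with a fixed finite $V(0)$. When $V$ reaches $+\infty$, the neuron spikes and is reset to $-\infty$. The learned weight is $w$, and $h$ is the current that its synapse delivers per unit weight. The term $X$ is a background of the kind used for the gradient statistics in [1], and $f$ collects all other inputs. We assume:

**(A1)** $X(t)=\sum_{s_j\le t}\xi_j e^{-(t-s_j)/\tau}$. The $s_j$ form a Poisson process of rate $r$ on $\mathbb R$, the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$, and $r\tau>1$.

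**(A2)** The pair $(f,h)$ is stationary, ergodic, piecewise continuous and independent of $X$. Further, $h\ge0$, $\mathbb Eh>0$ and $\mathbb E\sup_{[0,1]}(|f|+h)^2<\infty$.

The values $r=10$ and $\tau=1/2$ of [1] satisfy (A1). Exponentially filtered Poisson trains satisfy (A2). The noise strength $\sigma$ is arbitrary.

Let $t_1<t_2<\dots$ be the spike times and $G_k=-\partial t_k/\partial w\ge0$ their gradients. The loss of a trial of length $T$ is

$$L=\Psi(y),\qquad y=\frac1T\sum_k\ell(t_k/T). \tag{2}$$

The readout profile $\ell:[0,\infty)\to\mathbb R^m$ is $C^1$ and vanishes on $[1,\infty)$. The function $\Psi$ is $C^1$ with bounded gradient, for example a softmax cross-entropy.

Three constants describe the neuron at a given $w$. We construct them in the Supplemental Material.

- The firing rate is $\nu$. As $T\to\infty$, the readout tends to $\bar y=\nu\int_0^1\ell$.
- The slope of the rate is $\kappa\in(0,\infty)$, in the sense that $\nu(w'')-\nu(w')=\int_{w'}^{w''}\kappa\,dw$.
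- The forgetting rate is $\Lambda\in(0,\infty)$. An infinitesimal perturbation of the initial phase decays as $e^{-\Lambda t+o(t)}$.

***Learning horizon.***—Let $L^{(1)},\dots,L^{(B)}$ be the losses of independent trials, and set $H=\ln B/\Lambda$.

**Theorem 1.** *Assume (A1) and (A2), and fix $w$. For every $T$ the exact gradient is unbiased, and as $T\to\infty$,*

$$\mathbb E\,\partial_wL=\partial_w\mathbb EL\;\longrightarrow\;\kappa\,\nabla\Psi(\bar y)\cdot\int_0^1\ell(u)\,du. \tag{3}$$

*If $B=B(T)$ satisfies $H/T\to\beta\in[0,\infty]$, then in probability*

$$\frac1B\sum_{b=1}^B\partial_wL^{(b)}\;\longrightarrow\;\kappa\,\nabla\Psi(\bar y)\cdot\int_0^{\beta}\ell(u)\,du. \tag{4}$$

The batch gradient is thus reproducible from batch to batch, but it omits the part of the trial after $H$. For subexponential batch sizes it tends to zero. Doubling the horizon requires squaring the batch size.

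The error can reverse the direction of learning. Take $0<\beta<1$, $\Psi(y)=y$ and a profile with $\int_0^\beta\ell<0<\int_0^1\ell$. Then the batch gradient and the true gradient have opposite signs with probability tending to one.

***Gradient statistics.***—The mechanism can be understood intuitively. Raising $w$ inserts spikes at a rate $\kappa$ per unit time and weight. A QIF realizes an insertion at time $s$ by sliding each later spike into the place of its predecessor. Because the neuron forgets, the spike near time $t$ slides only within a window of weights of width about $e^{-\Lambda(t-s)}$. Inside that window its gradient is about $e^{\Lambda(t-s)}$.

A batch contains a trial in such a window only if $t-s<H$. It therefore measures a flux $\kappa\min(t,H)$ of spikes across time $t$, whereas the true flux is $\kappa t$. A constant flux moves spikes without changing their density, so the rate after $H$ appears to be independent of $w$. The next result makes this picture exact.

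**Theorem 2.** *Assume (A1) and (A2). For every bounded continuous $F$, as $T\to\infty$,*

$$\frac1{T^2}\,\mathbb E\sum_{t_k\le T}G_k\,F\Big(\frac{t_k}T,\frac{\ln G_k}{\Lambda T}\Big)\;\longrightarrow\;\kappa\int_0^1\!\!\int_0^uF(u,v)\,dv\,du. \tag{5}$$

Terms with $G_k=0$ are omitted. In words, all orders of magnitude between $1$ and $e^{\Lambda t}$ contribute equally to the mean gradient at time $t$.

***Gradient from a single trial.***—The rare trials that carry the gradient can be built from a typical one. On the interval $J_j=[s_j,s_{j+1})$ of length $\Delta_j$, the background equals $x_je^{-(t-s_j)/\tau}$, where $x_j=X(s_j)$. With $d_j=e^{-\Delta_j/\tau}$ we have $x_{j+1}=d_jx_j+\xi_{j+1}$. Given the arrival times, $f$, $h$ and all other $x_i$, the value $x_j$ thus has a Gaussian density $\rho_j$, with

$$\text{mean }\; m_j=\frac{d_{j-1}x_{j-1}+d_jx_{j+1}}{1+d_j^2},\qquad\text{variance }\;\frac{\sigma^2}{1+d_j^2}. \tag{6}$$

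Suppose that $J_j$ meets $(0,t)$. We call $(j,x)$ a *splice at $t$* if the neuron spikes exactly at $t$ when $x_j$ alone is replaced by $x$. Before $J_j$, the modified neuron follows the original trajectory. After $J_j$, it follows the trajectory obtained by integrating backward from a spike at $t$. The splices at $t$ are thus determined by one forward pass, one backward pass and one scalar equation per interval.

Write the modified voltage as $V=\frac12-\dot\psi/\psi$, and let $y^{j,x}$ be the modified readout. We give the splice the weight

$$W^{j,x}=\rho_j(x)\,\eta^{j,x},\qquad \eta^{j,x}=\frac{\int_{J_j\cap(0,t)}h\,\psi^2\,ds}{\int_{J_j\cap(0,t)}e^{-(s-s_j)/\tau}\,\psi^2\,ds}. \tag{7}$$

With $c(u,y)=-\nabla\Psi(y)\cdot\ell'(u)$, define

$$D_T=\frac1{T^2}\int_0^Tdt\sum_{(j,x)\text{ splice at }t}W^{j,x}\,c(t/T,\,y^{j,x}). \tag{8}$$

**Theorem 3.** *Assume (A1) and (A2). Then $\mathbb ED_T=\partial_w\mathbb EL$ for every $T$, and $\mathbb E|D_T-\partial_w\mathbb EL|\to0$ as $T\to\infty$.*

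One long trial therefore suffices. The estimator has no smoothing parameter, and the same splices serve all input weights of the neuron. It requires the background and its law, which are available when the noise is simulated.

***Infinitesimally short input currents.***—The machine learning benchmarks in [1,2] use oscillating QIFs. These obey $\dot V=V(V-1)+I_0$ with $I_0>1/4$, and each spike of input $i$ makes $V$ jump by $w_i$. For this model no Gaussian background is needed.

**Theorem 4.** *Let an oscillating QIF start from reset and receive finitely many independent Poisson trains with positive rates and weights that are not all zero. Let $w=w_1$. Then $\kappa,\Lambda\in(0,\infty)$ and $\mathbb EG_k=(\kappa/\nu)\,\mathbb Et_k$. If $k\to\infty$ and $B\to\infty$ in any manner, then*

$$\frac{\frac1B\sum_{b=1}^BG_k^{(b)}}{(\kappa/\nu)\,\min(\mathbb Et_k,\,H)}\longrightarrow1\quad\text{in probability}. \tag{9}$$

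*Moreover, $G_k$ converges in law to a finite $G_\infty$, and $\mathbb P(G_\infty>x)\sim\kappa/(\nu\Lambda x)$ as $x\to\infty$.*

***Discussion.***—We have identified the limit of the exact batch gradient of a noise-driven QIF and shown how to recover the part that it misses.

The proofs use the classical correspondence between Riccati and Schrödinger equations [6]. Spikes become zeros of a wave function, $\nu$ an integrated density of states [7], and $2/\Lambda$ a localization length. For a bias current, $G_k$ is a relative of the Wigner time delay, whose inverse-square tail is known for weak disorder and for the Anderson model [8,9]; see [10] for recent finite-length results. The tail in Theorem 4 is the counterpart for synaptic weights of any strength. It rests on the Kesten–Goldie theorem [11,12].

The closest mathematical works are the forward–backward descriptions of localized eigenvectors by Rifkind and Virág [13] and Ducatez [14], and the equidistribution of exceptional parameter intervals proved by Gorodetski and Kleptsyn [15]. They find uniformly distributed localization centers for independent disorder, after summing over a range of energies or parameters. We owe the picture of joined solutions to them. Exchanging a random amplitude for a spectral variable goes back to Kunz and Souillard [16], and $D_T$ is a form of conditional Monte Carlo [17]. The present argument works at a fixed weight, with correlated currents and along a single realization. To our knowledge, the batch limits (4) and (9) and the estimator (8) are new.

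The results are asymptotic, and we give no convergence rates. They concern the input weights of one neuron under stationary input. They do not cover gradients through further spiking layers or recurrent connections, and they are compatible with the success of short trials and first-spike codes in [1,2]. How the horizons of successive layers combine remains open.

---

# Supplemental Material

## I. Materials and methods

### A. Linear representation

The substitution $V=\frac12-\dot\psi/\psi$ turns Eq. (1) into

$$\ddot\psi+(I-\tfrac14)\psi=0. \tag{S1}$$

The spikes are the zeros of $\psi$. Writing $\psi=R\sin\theta$ and $\dot\psi=R\cos\theta$ gives

$$\dot\theta=\cos^2\theta+(I-\tfrac14)\sin^2\theta,\qquad |\dot\theta|\le1+|I|,\qquad|\dot R/R|\le1+|I|. \tag{S2}$$

In particular, $\theta$ crosses multiples of $\pi$ only upward.

Replace $I$ by $I+\epsilon p$, keeping the data at time $s$ fixed. Then $\frac{d}{dt}(\dot\psi\,\partial_\epsilon\psi-\psi\,\partial_\epsilon\dot\psi)=p\psi^2$. This identity and the constancy of the Wronskian give

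$$\frac{\partial\theta(t)}{\partial\epsilon}=\frac{\int_s^tp\psi^2}{R(t)^2},\qquad\frac{\partial\theta(t)}{\partial\theta(s)}=\frac{R(s)^2}{R(t)^2}. \tag{S3}$$

The zeros of $\psi$ are simple, and $\psi$ is $C^1$ in $(t,\epsilon)$. The spike times are therefore $C^1$, with

$$-\frac{\partial t_k}{\partial\epsilon}=\frac{\int_0^{t_k}p\psi^2}{\dot\psi(t_k)^2}. \tag{S4}$$

The choice $p=h$ yields $G_k$. Differentiating Eq. (2) gives

$$\partial_wL=\frac1{T^2}\sum_{t_k\le T}G_k\,c(t_k/T,y), \tag{S5}$$

where $c$ is bounded and continuous.

### B. Background intervals

We label the arrivals so that $s_0\le0<s_1$, and put $M_j=\sup_{J_j}(1+|f|+h)$. Let $\Phi_j(\alpha,x)$ be the angle reached at $s_{j+1}$ from the angle $\alpha$ at $s_j$ when $x_j=x$. By (S3), $\partial_x\Phi_j>0$.

The marked Poisson process is mixing and independent of the ergodic pair $(f,h)$, so the whole input is ergodic. Let $\mathbb E^0$ denote the Palm expectation, for which $s_0=0$. Under it the $\Delta_j$ are independent exponential variables of rate $r$, and $(f,h)$ keeps its law and its independence.

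Let $Y_j\ge0$ be a fixed function of the input as seen from $s_j$. Campbell's formula [18] states that

$$\mathbb E\sum_{0<s_j\le t}Y_j=rt\,\mathbb E^0Y_0,\qquad\mathbb E\sum_j\mathbf 1\{t\in J_j\}Y_j=r\,\mathbb E^0[\Delta_0Y_0]. \tag{S6}$$

If $\mathbb E^0Y_0<\infty$, the ergodic theorem gives

$$\frac1t\sum_{0<s_j\le t}Y_j\to r\,\mathbb E^0Y_0\quad\text{in }L^1. \tag{S7}$$

Constants $C$ may change from line to line. They are independent of $T\ge1$ and uniform for bounded $w$.

### C. Firing rate and forgetting rate

Let $N(t)$ count the spikes in $(0,t]$. By Sturm's separation theorem, the zero counts of two solutions on an interval differ by at most one. The maximal count is subadditive, and it is integrable by (S2). Kingman's theorem thus gives $N(t)/t\to\nu$, almost surely and in $L^1$. Integration by parts yields

$$y=-\int_0^1\ell'(u)\,\frac{N(uT)}T\,du, \tag{S8}$$

so $y\to\bar y$ in the same senses. We write $z=(y,N(T)/T)$ and $\bar z=(\bar y,\nu)$.

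The transfer matrices $\Pi(t,s)$ of (S1) have determinant one and satisfy $\ln\|\Pi(t,s)\|\le\int_s^t(1+|I|)$. Hence $t^{-1}\ln\|\Pi(t,0)\|$ converges almost surely to a constant $\gamma\ge0$. We set $\Lambda=2\gamma$.

If $\gamma>0$, the two-sided Oseledets theorem [19] provides solutions $\psi^\pm$ with

$$t^{-1}\ln R^\pm(t)\to\pm\gamma\qquad(|t|\to\infty). \tag{S9}$$

Their angles $\theta^\pm(t)$ modulo $\pi$ are fixed functions of the input as seen from $t$. The angle $\theta^+(t)$ depends only on the current before $t$, and $\theta^-(t)$ only on the current after $t$.

## II. Learning horizon of QIFs with extended coupling

### A. Proof overview

Sections II B and II C show that $\Lambda>0$ and describe the forward and backward solutions. Section II D converts gradient-weighted sums over spikes into sums over splices. Section II E bounds the splice weights by integrable local quantities, so that large gradients no longer enter any estimate. Section II F applies the ergodic theorem to the splices. Theorems 1–3 follow in Secs. II G and II H.

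### B. Positivity of the forgetting rate

We adapt the unitary-operator proof of Furstenberg's theorem [20,21]. On $L^2(\mathbb R/\pi\mathbb Z,d\alpha/\pi)$ define unitary operators and their average,

$$(U_{j,x}\varphi)(\alpha)=\sqrt{\partial_\alpha\Phi_j(\alpha,x)}\;\varphi(\Phi_j(\alpha,x)),\qquad K_j=\int\rho_j(x)\,U_{j,x}\,dx.$$

The operator $K_j$ is compact. Indeed, on $|x|\le n$ we may substitute $\Phi_j$ for $x$, because $\partial_x\Phi_j$ is positive and continuous. This gives an integral operator with bounded kernel. The remainder has norm at most $\int_{|x|>n}\rho_j$.

Suppose that $\|K_j\|=1$. By compactness, a unit vector $\varphi$ attains the norm. Strict convexity forces $U_{j,x}\varphi=K_j\varphi$ for almost every $x$. For these $x$, the map $\Phi_j(\cdot,x)$ sends the density $|K_j\varphi|^2$ to the density $|\varphi|^2$.

Let $x\to-\infty$ through such values. The transfer matrix across $J_j$ diverges in norm, by comparison with a hyperbolic cosine. Along a subsequence, the normalized matrices converge to a matrix of rank one. The image of any density then converges to a point mass, which is a contradiction. Thus $\|K_j\|<1$.

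By (S3),

$$\|\Pi(s_{2n+1},s_1)\|^{-1}\le\langle1,\,U_{1,x_1}\cdots U_{2n,x_{2n}}1\rangle.$$

Condition on the arrival times, $f$, $h$ and the $x_j$ with odd $j$. By the Markov property, the $x_j$ with even $j$ are then independent with densities $\rho_j$. The conditional mean of the right side is therefore at most $\prod_{i=1}^n\|K_{2i}\|$. Jensen's inequality gives

$$\mathbb E^0\ln\|\Pi(s_{2n+1},s_1)\|\ge n\,\mathbb E^0[-\ln\|K_0\|].$$

By Kingman's theorem, the left side divided by $n$ tends to $2\gamma/r$. Hence $\gamma>0$.

### C. Forward and backward solutions

The angles $\theta^\pm(0)$ have no atoms. To see this, fix everything except $x_1$. Then $\theta^-(s_2)$ is fixed, and the lifted angle $\theta^-(0)$ is strictly monotone in $x_1$. It takes a given value modulo $\pi$ for only countably many $x_1$. For $\theta^+(0)$, use $x_{-1}$ instead.

Let $a$ be the solution with the neuron's initial condition and $R_a(0)=1$. Almost surely $a$ is not a multiple of $\psi^-$, so $\ln R_a(s)=\gamma s+o(s)$. By (S3), phase perturbations thus decay at the rate $\Lambda$. The Wronskian $R_aR^+\sin(\theta_a-\theta^+)$ is constant, so $\theta_a-\theta^+\to0$ modulo $\pi$.

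Let $b$ be the solution with $b(t)=0$ and $\dot b(t)=1$. By stationarity, the same argument applies to $b$ in backward time, with $\theta^+$ and $\theta^-$ interchanged.

Fix $u\in(0,1]$ and $0<\varepsilon<u/2$, and put $t=uT$. It follows that the event $\mathcal A$ on which the next three statements hold has probability tending to one:

1. For $0\le s\le t$, $\;|\ln R_a(s)-\gamma s|\le\varepsilon T$ and $|\ln R_b(s)-\gamma(t-s)|\le\varepsilon T$.
2. For $\varepsilon T\le s\le t-\varepsilon T$, both $\theta_a-\theta^+$ and $\theta_b-\theta^-$ lie within $\varepsilon$ of $\pi\mathbb Z$.
3. $\int_0^Th\le T^2$, and $|N(s)-\nu s|\le\varepsilon T$ for $0\le s\le T$.

### D. From spikes to splices

For a splice at $t$, let $G^{j,x}$ be the gradient of its spike at $t$, and let $z^{j,x}$ be its value of $z$. We claim that for measurable $F\ge0$,

$$\mathbb E\sum_kG_k\,F(t_k,G_k,z)=\int_0^\infty dt\;\mathbb E\!\!\sum_{(j,x)\text{ splice at }t}\!\!W^{j,x}F(t,G^{j,x},z^{j,x}). \tag{S10}$$

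Apply (S4) once with $p=h$ and once with $p(s)=\mathbf 1_{J_j}(s)e^{-(s-s_j)/\tau}$. This gives

$$G_k=\sum_j\eta^{j,x_j}\,\Big|\frac{\partial t_k}{\partial x_j}\Big|,$$

where the sum runs over the intervals meeting $(0,t_k)$, and $\eta$ is evaluated at $t=t_k$.

In the term $(j,k)$, condition on everything except $x_j$ and integrate against $\rho_j(x)\,dx$. On the open set where $\max(s_j,0)<t_k(x)<\infty$, the function $t_k(x)$ is $C^1$ with negative derivative. The substitution $t=t_k(x)$ absorbs the factor $|\partial t_k/\partial x_j|$. Summing over $k$ lists every splice at $t$ once, which proves (S10).

### E. Bounds and continuity of the splice weights

Let $s'<s''$ be the endpoints of $J_j\cap(0,t)$. The pair $(j,x)$ is a splice exactly if the angle reached at $s''$ from $\theta_a(s')$ equals $\theta_b(s'')$ modulo $\pi$. This angle increases strictly with $x$. By (S2), it lies between $\theta_a(s')-\pi$ and $\theta_a(s')+C\Delta_j(M_j+|x|)$.

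For an integer $i$, at most $2+C\Delta_j(M_j+|i|)$ splices therefore have $x\in[i,i+1)$. Define

$$Z_j(n)=\sum_{|i|\ge n}\big[2+C\Delta_j(M_j+|i|)\big]\sup_{[i,i+1)}\rho_j,\qquad\overline W_j=M_je^{\Delta_j/\tau}Z_j(0).$$

Since $\eta^{j,x}\le M_je^{\Delta_j/\tau}$, we have for every $t$

$$\sum_xW^{j,x}\le\overline W_j,\qquad\sum_{|x|>n}W^{j,x}\le M_je^{\Delta_j/\tau}Z_j(n). \tag{S11}$$

The variance of $\rho_j$ lies in $[\sigma^2/2,\sigma^2]$, so $Z_j(0)\le C(1+\Delta_j)(M_j+|m_j|)$. Covering $J_0$ by unit intervals and using (A2) gives $\mathbb E^0[M_0^2\mid\Delta_0]\le C(1+\Delta_0)$.

Further, $|m_0|\le|x_{-1}|+|x_1|$. Given $\Delta_0$, the second moment of $x_{-1}$ is $\sigma^2(1+r\tau/2)$, and that of $x_1$ is larger by at most $2\sigma^2$. Altogether,

$$\mathbb E^0[\overline W_0\mid\Delta_0]\le C(1+\Delta_0)^2e^{\Delta_0/\tau}.$$

Because $r\tau>1$, it follows that $\mathbb E^0[(1+\Delta_0)\overline W_0]<\infty$. Equation (S6) then gives

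$$\mathbb E\sum_{j:\,J_j\cap(0,t)\neq\emptyset}\overline W_j\le C(1+t). \tag{S12}$$

Let $\mathcal W_j(\alpha,\alpha')$ be the total weight (7) of all $x$ with $\Phi_j(\alpha,x)=\alpha'$ modulo $\pi$, computed on the whole interval $J_j$. This function is continuous in $(\alpha,\alpha',w)$. Indeed, after inserting a continuous cutoff in $x$, it is a finite sum over simple roots, which move continuously. The cutoff error is uniformly small by (S11). The same argument covers intervals truncated at $0$ or $t$, and it allows additional bounded continuous factors.

We define

$$W_j^*=\mathcal W_j\big(\theta^+(s_j),\theta^-(s_{j+1})\big),\qquad\kappa=r\,\mathbb E^0W_0^*<\infty. \tag{S13}$$

By Sturm comparison, $\Phi_j\to\infty$ as $x\to\infty$, so roots always exist. Thus $W_0^*>0$ whenever $\int_{J_0}h>0$. This event has positive probability, and hence $\kappa>0$.

### F. Splices in long trials

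**Proposition.** *Let $u\in(0,1]$, and let $F$ be bounded and continuous. As $T\to\infty$,*

$$\frac1T\sum_{(j,x)\text{ splice at }uT}W^{j,x}\,F\Big(\frac{\ln G^{j,x}}{\Lambda T},z^{j,x}\Big)\to\kappa\int_0^uF(v,\bar z)\,dv\quad\text{in }L^1. \tag{S14}$$

*Proof.* Put $t=uT$, and fix $\varepsilon<u/2$ and an integer $n$. Splices of zero weight are omitted. We first discard three contributions to the left side.

(a) Intervals not contained in $[\varepsilon T,t-\varepsilon T]$ contribute at most $C(\varepsilon+1/T)$ in $L^1$, by (S6) and (S11).

(b) On the complement of $\mathcal A$, the other intervals contribute $o(1)$ in $L^1$. This holds because $T^{-1}\sum_{0<s_j\le T}\overline W_j$ converges in $L^1$ and $\mathbb P(\mathcal A)\to1$.

(c) Call a splice *regular* if $1/n\le\Delta_j\le n$, $M_j\le n$, $|x|\le n$ and $\eta^{j,x}\ge1/n$. The irregular splices of $J_j$ have total weight at most

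$$\overline W_j\,\mathbf 1\{\Delta_j\notin[1/n,n]\text{ or }M_j>n\}+M_je^{\Delta_j/\tau}Z_j(n)+Z_j(0)/n.$$

The Palm mean $\delta_n$ of this bound tends to zero by dominated convergence. These splices contribute at most $C\delta_n$ in $L^1$.

Consider a remaining splice, and normalize its solution $\psi$ to have amplitude one at $s_{j+1}$. On $[0,s_j]$ it is a multiple of $a$. On $[s_{j+1},t]$ it equals $\pm b/R_b(s_{j+1})$. Hence (S4) gives

$$G^{j,x}=R_b(s_{j+1})^2\int_0^th\psi^2.$$

On $J_j$, the modified current and the amplitude of $\psi$ are bounded by a constant $C_n$. By property 1 of $\mathcal A$, the amplitude on all of $[0,t]$ is then at most $C_ne^{2\varepsilon T}$.

For a lower bound, note that $|\psi|\ge1/2$ or $|\dot\psi|\ge1/2$ holds throughout a subinterval ending at $s_{j+1}$, whose length depends only on $n$. Thus $\int_{J_j}\psi^2$ is bounded below. Also, $\int_{J_j}h\psi^2\ge n^{-1}e^{-n/\tau}\int_{J_j}\psi^2$ by regularity. After enlarging $C_n$, we obtain

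$$C_n^{-1}\le\int_0^th\psi^2\le C_nT^2e^{4\varepsilon T}.$$

Using property 1 once more, for large $T$,

$$|\ln G^{j,x}-\Lambda(t-s_j)|\le7\varepsilon T. \tag{S15}$$

Next we compare spike counts. The modified and original neurons agree before $s_j$. Within $J_j$, the modified one has at most $C_n$ spikes, and the original one at most $\nu n+2\varepsilon T$. Afterwards both solve the same equation, so their further counts differ by at most one. For large $T$, the modified count therefore stays within $4\varepsilon T$ of $\nu s$ on $[0,T]$. By (S8), $|z^{j,x}-\bar z|\le C\varepsilon$.

We may thus replace the value of $F$ by $F(u-s_j/T,\bar z)$, with an error that vanishes uniformly as $\varepsilon\to0$. Restoring the irregular splices and summing over $x$ gives the weight $\mathcal W_j(\theta_a(s_j),\theta_b(s_{j+1}))$.

By property 2, this weight differs from $W_j^*$ by at most the modulus of continuity of $\mathcal W_j$ at scale $\varepsilon$. That modulus is bounded by $\overline W_j$, so its Palm mean vanishes as $\varepsilon\to0$. Undoing (a) and (b) leaves

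$$\frac1T\sum_{0<s_j\le uT}W_j^*\,F(u-s_j/T,\bar z).$$

By (S7) and approximation with step functions, this converges in $L^1$ to the right side of (S14). Let $T\to\infty$, then $\varepsilon\to0$ and $n\to\infty$. ∎

### G. Mean gradient and single-trial gradient

Insert (S14) into (S10). Dominated convergence in $u$, justified by (S12), gives for bounded continuous $F$

$$\frac1{T^2}\mathbb E\sum_{t_k\le T}G_k\,F\Big(\frac{t_k}T,\frac{\ln G_k}{\Lambda T},z\Big)\to\kappa\int_0^1\!\!\int_0^uF(u,v,\bar z)\,dv\,du. \tag{S16}$$

This contains Theorem 2.

By (S5) and (S10), $\mathbb E\,\partial_wL=\mathbb ED_T$. By Sec. II E, this quantity is continuous in $w$, and $\mathbb E|\partial_wL|\le C$. Fubini's theorem shows that increments of $\mathbb EL$ are its integrals over $w$. Hence

$$\partial_w\mathbb EL=\mathbb E\,\partial_wL=\mathbb ED_T\quad\text{for every }w.$$

Now apply (S14) with $F=c(u,\cdot)$ and integrate over $u$, again using (S12). In $L^1$,

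$$D_T\to\kappa\int_0^1u\,c(u,\bar y)\,du=\kappa\,\nabla\Psi(\bar y)\cdot\int_0^1\ell.$$

This proves Eq. (3) and Theorem 3.

Finally, choose $\Psi(y)=y$ and $\int_0^1\ell=1$. Then $\mathbb EL\to\nu$, while $\partial_w\mathbb EL\to\kappa$ boundedly on bounded sets of weights. Integration gives $\nu(w'')-\nu(w')=\int_{w'}^{w''}\kappa\,dw$.

### H. Batch gradient

We use the truncation method familiar from sums of random exponentials [22]. Write $v_k=\ln G_k/(\Lambda T)$. For $\beta\ge0$ put

$$g(\beta)=\kappa\int_0^1c(u,\bar y)\min(u,\beta)\,du=\kappa\,\nabla\Psi(\bar y)\cdot\int_0^\beta\ell,$$

and put $g=0$ for negative arguments.

Equation (S16) is a weak convergence of finite measures. The limit gives no mass to a line $v=\text{const}$, and it is concentrated on $z=\bar z$. We may therefore insert the indicator functions used below.

Let $\beta<\infty$ and $\varepsilon>0$. In each trial, split the sum (S5) into three parts.

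*Small gradients.* Let $Y$ be the part with $v_k\le\beta-\varepsilon$ and $N(T)\le(\nu+1)T$. Then $\mathbb EY\to g(\beta-\varepsilon)$, $\mathbb E|Y|\le C$ and $|Y|\le Ce^{(\beta-\varepsilon)\Lambda T}$. The variance of its batch mean is at most $Ce^{(\beta-\varepsilon)\Lambda T}/B$, which tends to zero.

*Large gradients.* We have $\mathbb E\sum_{t_k\le T}G_k\le CT^2$. The expected number of spikes in the whole batch with $v_k>\beta+\varepsilon$ is thus at most $CBT^2e^{-(\beta+\varepsilon)\Lambda T}$. With probability tending to one, there is no such spike.

*Remainder.* By (S16), the remaining part has $L^1$ norm at most $C\varepsilon+o(1)$. The same bound holds for its batch mean.

Letting $\varepsilon\to0$ proves Eq. (4) for finite $\beta$. For $\beta=\infty$, define $Y$ with the cut $v_k\le2$. Its batch mean tends to $g(1)$ by the same variance bound, and everything else has $L^1$ norm $o(1)$. This completes the proof of Theorem 1. ∎

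## III. Learning horizon of QIFs with infinitesimally short coupling

### A. Recursion for the gradient

Put $\omega=\sqrt{I_0-1/4}$, and let $r$ now be the total input rate. Between inputs, $\ddot\psi+\omega^2\psi=0$. An input of weight $w_i$ changes $\dot\psi$ by $-w_i\psi$. Write $\psi=R\sin\theta$ and $\dot\psi=\omega R\cos\theta$. Then $R$ is constant between inputs, and $\ln R$ changes by a bounded amount at each input.

Every input-free interval of length $\pi/\omega$ contains a spike. Hence $\mathbb Et_1=1/\nu$ is finite.

The calculation leading to (S4) gives $G_k=\sum_{s<t_k}\psi(s)^2/\dot\psi(t_k)^2$, where $s$ runs over the spikes of input 1. With $t_0=0$ and $G_0=0$, this means

$$G_k=A_kG_{k-1}+Q_k,\qquad A_k=\frac{\dot\psi(t_{k-1})^2}{\dot\psi(t_k)^2},\qquad Q_k=\sum_{t_{k-1}<s<t_k}\frac{\psi(s)^2}{\dot\psi(t_k)^2}. \tag{S17}$$

By the strong Markov property, the pairs $(A_k,Q_k)$ are independent copies of a pair $(A,Q)$. An interspike interval contains $r/\nu$ inputs on average, so $\mathbb E|\ln A|<\infty$.

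With positive probability, the interval contains exactly one input, with weight $w_i\neq0$. If it arrives at angle $\theta$, then

$$1/A=\sin^2\theta+\big(\cos\theta-(w_i/\omega)\sin\theta\big)^2.$$

This is a nonconstant analytic function of an angle that has a density. Thus $\ln A$ is not supported on a lattice.

### B. Time reversal

Let $\chi(s)$ be the next spike time of a neuron reset at $s$, with the inputs extended to all of $\mathbb R$. It is an increasing $C^1$ bijection, with $\chi'(s)=\dot\psi(s)^2/\dot\psi(\chi(s))^2$.

To verify this, write two solutions of Wronskian one as $\varrho\cos\vartheta$ and $\varrho\sin\vartheta$. Then $\dot\vartheta=\varrho^{-2}$, and the solution vanishing at $s$ is $\varrho\sin(\vartheta-\vartheta(s))$. So $\vartheta(\chi(s))=\vartheta(s)+\pi$, and $|\dot\psi|=1/\varrho$ at each zero. Differentiation gives the claim.

In particular, $A=\chi'(0)$. For $F\ge0$, stationarity yields

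$$\mathbb E[AF(A)]=\mathbb E\int_0^1\chi'F(\chi')\,ds=\mathbb E\int_{\chi(s)\in[0,1)}\chi'F(\chi')\,ds=\mathbb E\,F\Big(\frac1{(\chi^{-1})'(0)}\Big).$$

For the middle equality, split the integral according to $\chi(s)\in[n,n+1)$ and shift the $n$th term by $-n$. For the last one, substitute $t=\chi(s)$.

Time reflection preserves the linear equation and the law of the input. It replaces $\chi(s)$ by $-\chi^{-1}(-s)$. Hence $(\chi^{-1})'(0)$ has the law of $A$, and

$$\mathbb E[AF(A)]=\mathbb E\,F(1/A). \tag{S18}$$

It follows that $\mathbb EA=1$, that $\mathbb E[A|\ln A|]<\infty$, and that

$$\lambda:=\mathbb E[A\ln A]=-\mathbb E\ln A>0,$$

where positivity is Jensen's inequality. A shift of $t_0$ is passed on to $t_k$ with the factor $A_1\cdots A_k=e^{-\lambda k+o(k)}$. The forgetting rate is therefore $\Lambda=\lambda\nu$.

### C. Mean and tail

Let $p(\theta)$ be the mean of $R(0)^2/R(t_1)^2$ for a neuron started at the angle $\theta\in(0,\pi)$. A neuron started from reset reaches $\theta$ without input with probability at least $e^{-r\pi/\omega}$. Thus $1=\mathbb EA\ge e^{-r\pi/\omega}p(\theta)$.

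Each term of $Q_1$ is at most $\omega^{-2}R(s^+)^2/R(t_1)^2$. The Markov property at the input times gives

$$0<q:=\mathbb EQ\le\omega^{-2}e^{r\pi/\omega}\,r/\nu<\infty.$$

By Tonelli's theorem, $1/\nu(w')-1/\nu(w'')=\int_{w'}^{w''}q\,dw$. The slope of the rate is therefore $\kappa=\nu^2q$. Equation (S17) yields $\mathbb EG_k=kq=(\kappa/\nu)\mathbb Et_k$.

The variable $G_k$ has the law of the $k$th partial sum of $G_\infty=\sum_{i\ge1}A_1\cdots A_{i-1}Q_i$. We use Goldie's theorem with exponent one [12, Thm. 4.1]. It assumes $A>0$, $Q\ge0$, $\mathbb EA=1$, $\mathbb E[A\ln^+A]<\infty$, $\mathbb EQ<\infty$ and nonlattice $\ln A$. It states that the series converges and that

$$x\,\mathbb P(G_\infty>x)\to\frac{\mathbb EQ}{\mathbb E[A\ln A]}. \tag{S19}$$

We have checked all assumptions, and the limit equals $q/\lambda=\kappa/(\nu\Lambda)$.

### D. Batch gradient

We first show that, as $k\to\infty$ and $x\to\infty$ in any manner,

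$$\mathbb E\min(G_k,x)\sim q\,\min(k,\ln x/\lambda). \tag{S20}$$

For the upper bound, the left side is at most $kq$. It is also at most $\int_0^x\mathbb P(G_\infty>x')\,dx'$, which is asymptotic to $(q/\lambda)\ln x$.

For the lower bound, write $G_k=\sum_{j=1}^kQ_jA_{j+1}\cdots A_k$. Let $\mathbb P_j$ be the probability measure with density $Q_jA_{j+1}\cdots A_k/q$. Then

$$\mathbb E[G_k\mathbf 1\{G_k\le x\}]=q\sum_{j=1}^k\mathbb P_j(G_k\le x).$$

Under $\mathbb P_j$ the pairs remain independent, and those before $j$ keep their law. For $i>j$, the variable $\ln A_i$ has mean $\lambda$, and $Q_i/A_i$ has mean $q$. Now factor

$$G_k=A_{j+1}\cdots A_k\Big[A_jG_{j-1}+Q_j+\sum_{i=j+1}^k\frac{Q_i}{A_{j+1}\cdots A_i}\Big].$$

The bracket is bounded in probability, uniformly in $j$ and $k$. Indeed, $G_{j-1}$ is stochastically smaller than $G_\infty$, the pair $(A_j,Q_j)$ has a fixed law, and the sum is a partial sum of an almost surely convergent series.

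The strong law of large numbers then gives $\mathbb P_j(G_k\le x)\to1$, uniformly for $k-j\le(1-\varepsilon)\ln x/\lambda$. Letting $\varepsilon\to0$ proves (S20).

Finally, put $\mu=q\min(k,\ln B/\lambda)$, which is the denominator in Eq. (9). Choose $x=B\sqrt\mu$. Then $\mu\to\infty$ and $\ln x\sim\ln B$.

By (S19), the probability that any of the $B$ gradients exceeds $x$ is at most $CB/x$, which tends to zero. By (S20), the batch mean of $\min(G_k,x)$ has expectation asymptotic to $\mu$. Its variance is at most

$$\frac xB\,\mathbb E\min(G_k,x)=O(\mu^{3/2})=o(\mu^2).$$

Chebyshev's inequality yields Eq. (9) and completes the proof of Theorem 4. ∎
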